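# The Limits of Mesh Independence for Semismooth Newton Methods without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For coercive control constrained problems, the undamped semismooth Newton method converges locally superlinearly in function space whether or not strict complementarity holds. We show that this does not imply mesh independence, and we determine what remains true. For consistent discretizations, every q-linear rate above a number $\theta_*$ attached to the biactive set is mesh independent. Every rate is mesh independent up to the consistency error on that set.

For distributed control of the Poisson equation on a convex polyhedron in dimension $n\le3$, with the standard discretization on quasi-uniform meshes, this error is $O(h^2)$ and both results are sharp. A change of the data that leaves the continuous iteration unaltered can destroy any rate below $\theta_*$, and $\theta_*=0$ exactly under strict complementarity. If the biactive set contains a ball of radius $C_*\lambda^{1/4}$, where $\lambda$ is the control cost, such a change can make the discrete method cycle at a distance of order $h^2$ from its solution. These negative results hold along a subsequence of any quasi-uniform mesh sequence, and on all fine meshes under uniform refinement if $n\le2$. For small $\lambda$ we also disprove global convergence for the Poisson problem with a single control bound.

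**Key words.** Semismooth Newton method, primal-dual active set strategy, mesh independence principle, strict complementarity, cycling.

**AMS subject classifications.** 65J15, 65K15, 49M15, 49M25, 90C33.

## 1. Introduction

We study Newton's method for discretizations of the nonsmooth equation

$$G(y):=\lambda y-P(-A(y))=0,\qquad y\in L^2(\Omega).\tag{1.1}$$

Here $\Omega\subset\mathbb R^n$ is a bounded domain, $\lambda>0$, $-\infty<\alpha<\beta\le\infty$, and $P$ is the pointwise projection onto $[\lambda\alpha,\lambda\beta]$. The operator $A:L^2(\Omega)\to L^r(\Omega)$, $r>2$, is continuously differentiable. Equation (1.1) is the optimality condition of control problems with bounds $\alpha\le y\le\beta$, control cost $\frac\lambda2\|y\|^2$ and adjoint state $A(y)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and of operators on it, and $\|\cdot\|_E$ for the norm of $L^2(E)$.

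The semismooth Newton method for (1.1), also known as the primal-dual active set strategy [4, 10, 18], is the following.

**Algorithm 1.1.** Given $y^0$, repeat for $k=0,1,\dots$ until $G(y^k)=0$:

1. Pick a measurable $D_k:\Omega\to\{0,1\}$ that equals $1$ where $-A(y^k)\in(\lambda\alpha,\lambda\beta)$ and $0$ where $-A(y^k)\notin[\lambda\alpha,\lambda\beta]$.
2. Solve $(\lambda I+D_kA'(y^k))s^k=-G(y^k)$ and put $y^{k+1}=y^k+s^k$.

Let $\bar y$ solve (1.1), put $\bar a=A(\bar y)$, and define

$$\mathcal I=\{\lambda\alpha<-\bar a<\lambda\beta\},\quad \mathcal B_\alpha=\{-\bar a=\lambda\alpha\},\quad \mathcal B_\beta=\{-\bar a=\lambda\beta\},\quad \mathcal B=\mathcal B_\alpha\cup\mathcal B_\beta .$$

On the *biactive set* $\mathcal B$ a bound is attained and its multiplier vanishes. *Strict complementarity* means $|\mathcal B|=0$. If $\lambda I+A'(\bar y)$ is coercive, Algorithm 1.1 converges locally q-superlinearly, whatever the size of $\mathcal B$ [10, 18].

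A main reason for proving convergence in function space is the expectation that it carries over, uniformly, to fine discretizations. For smooth equations this is the mesh independence principle of Allgower, Böhmer, Potra and Rheinboldt [1]. In [7] it is established for Newton methods that solve a variational inequality in each step.

For (1.1), call a rate $\theta\in(0,1)$ *mesh independent* if there are $\delta,h_0>0$ such that the discrete iterates and solutions satisfy

$$\|y_h^{k+1}-\bar y_h\|\le\theta\|y_h^k-\bar y_h\|\quad\text{for all }k,\text{ whenever } h\le h_0,\ \|y_h^0-\bar y_h\|\le\delta.\tag{1.2}$$

Hintermüller and Ulbrich [12] proved that, under strict complementarity, every $\theta\in(0,1)$ is mesh independent for stable and consistent discretizations. Later work treats regularized state constraints [11] and orders of convergence [19, Chapter 6]. To our knowledge, these results all rest on strict complementarity or on related growth conditions. The mesh dependence documented in [17] concerns problems, such as the obstacle problem, that lack a superlinear function space theory. For control constraints no growth of iteration counts is reported there.

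Global convergence for linear-quadratic problems is known if $\lambda$ is large [4, 10], and it can be enforced by a line search [13, 20]. Cycles are known for finite-dimensional complementarity problems [3] and strictly convex quadratic programs [6], and [20] reports numerical divergence of the undamped method. We know of no earlier proof of cycling for the Poisson control problem with a single bound.

Our aim is to decide what becomes of (1.2) when $|\mathcal B|>0$. Under magnification near $\bar y_h$, the discrete method turns into the Newton iteration for a complementarity problem on $\mathcal B$, whose datum is the discretization error. Thus the *local* behavior on fine meshes is governed by the *global* behavior of this tangent iteration. Let $\theta_*$ be its worst one-step factor. We show that all rates above $\theta_*$ are mesh independent.

For the Poisson problem we add a source $f$ to the state equation and the state generated by $f$ to the target. This changes neither $G$ nor the continuous iterates. For the standard discretization we prove the following.

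- For all data, every rate is mesh independent up to an error $O(h^2)$ (Theorem 5.1).
- Every rate below $\theta_*$ fails for an open set of $f$. The conclusion of [12] holds for all $f$ if and only if strict complementarity holds (Theorem 5.4).
- If $\mathcal B$ contains a ball of radius $C_*\lambda^{1/4}$, then for an open set of $f$ the discrete method has cycles and its radius of convergence is $O(h^2)$. The exponent $1/4$ is optimal (Theorem 5.5).
- For small $\lambda$ there are problems that Algorithm 1.1 solves in one step from every starting point, while the discrete method, started at the exact continuous solution, never terminates (Theorem 5.6).
- For small $\lambda$ and a single bound, Algorithm 1.1 started at the bound fails to converge for an open set of targets (Corollary 5.7).

The negative assertions in Theorems 5.4–5.6 hold along a subsequence that depends only on the meshes. It is the whole sequence under uniform refinement if $n\le2$. We do not compute $C_*$ or the threshold for $\lambda$.

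Section 2 fixes the discretization. Section 3 introduces the tangent iteration and proves the positive result. Cycles of the tangent iteration are constructed in section 4. Section 5 shows that the finite element error can approximate any datum of the tangent iteration and draws the conclusions. Two approximation results are proved in the appendix.

## 2. Discretization

We use the setting of [12]. Let $\mathcal T_h$ be finite partitions of $\Omega$, where the maximal cell diameter $h$ runs through a sequence tending to zero. Let $Y_h\subset L^2(\Omega)$ be the space of cellwise constant functions and $\Pi_h$ the orthogonal projection onto it. Given continuously differentiable maps $A_h:Y_h\to Y_h$, the discrete equation is

$$G_h(y_h):=\lambda y_h-P(-A_h(y_h))=0 .$$

We fix solutions $\bar y_h$ and put $a_h=A_h(\bar y_h)$.

**Algorithm 2.1.** Given $y_h^0\in Y_h$, perform Algorithm 1.1 with $G_h,A_h$ in place of $G,A$ and with $D_k\in Y_h$.

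The result of one step from $y_h$ is denoted by $y_h^+$. All statements below hold for every permitted choice of $D_k$.

## 3. Mesh-Independence

Put $K=A'(\bar y)\in\mathcal L(L^2,L^r)$.

**Assumption 3.1.**

1. There is $\gamma>0$ with $(v,(\lambda I+K)v)\ge\gamma\|v\|^2$ for all $v\in L^2(\Omega)$.
2. $\|a_h-\bar a\|\to0$ as $h\to0$.
3. $\sup\{\|A_h'(y_h)-K\|_{Y_h\to L^2}:\|y_h-\bar y_h\|\le\delta\}\to0$ as $(h,\delta)\to0$.

Let $D:\Omega\to[0,1]$ be measurable and $d=\sqrt D$. Then

$$(v,(\lambda I+dKd)v)\ge\lambda(\|v\|^2-\|dv\|^2)+\gamma\|dv\|^2\ge\min\{\lambda,\gamma\}\|v\|^2,$$

and $\lambda^{-1}\big(I-d(\lambda I+dKd)^{-1}dK\big)$ is the inverse of $\lambda I+DK$. Hence

$$\kappa:=\sup_{0\le D\le1}\|(\lambda I+DK)^{-1}\|<\infty.\tag{3.1}$$

For a function $p$ on $\mathcal B$, define $m(p)=\min\{p,0\}$ on $\mathcal B_\alpha$ and $m(p)=\max\{p,0\}$ on $\mathcal B_\beta$. Given $p\in L^2(\mathcal B)$ and $e\in L^2(\Omega)$, call a measurable $D:\Omega\to\{0,1\}$ *admissible* if

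$$D=1_{\mathcal I}\ \text{ outside }\mathcal B,\qquad D\,(p+Ke)=m(p+Ke)\ \text{ on }\mathcal B .$$

Let $\mathcal N_p(e)$ be the set of solutions $e^+$ of

$$(\lambda I+DK)e^+=1_{\mathcal B}\,(m(p)-Dp),\qquad D\text{ admissible}.\tag{3.2}$$

We call $e\mapsto e^+$ a *tangent step* with datum $p$. It is the error recursion of Newton's method for the directionally linearized problem, which is familiar from sensitivity analysis [9].

If $m(p)\ne Dp$ at a point, then $p\,(p+Ke)\le0$ there. Therefore

$$|m(p)-Dp|\le\min\{|p|,|Ke|\}\quad\text{on }\mathcal B.\tag{3.3}$$

For fixed $D$, the map $p\mapsto m(p)-Dp$ is pointwise 1-Lipschitz. Define

$$\theta_*=\sup\{\|e^+\|:\ p\in L^2(\mathcal B),\ \|e\|=1,\ e^+\in\mathcal N_p(e)\},\qquad \eta_h=\|a_h-\bar a\|_{\mathcal B}.$$

The number $\theta_*$ depends only on the continuous problem, and

$$\frac{\|1_{\mathcal B}K\|}{\lambda+\|K\|}\le\theta_*\le\kappa\,\|1_{\mathcal B}K\|.\tag{3.4}$$

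The upper bound follows from (3.3). For the lower bound take $p=-Ke$. Then $D$ is unrestricted on $\mathcal B$ and can be chosen so that $|m(p)-Dp|=|Ke|$.

**Theorem 3.2.** *Let Assumption 3.1 hold. For every $\varepsilon>0$ there are $\delta,h_0>0$ such that, for $h\le h_0$ and $\|y_h-\bar y_h\|\le\delta$, the Newton step is well defined and*

$$\|y_h^+-\bar y_h\|\le\varepsilon\|y_h-\bar y_h\|+\min\{\theta_*\|y_h-\bar y_h\|,\ \kappa\eta_h\}.\tag{3.5}$$

*In particular:*

a) *Every $\theta\in(\theta_*,1)$ is mesh independent.*

b) *For every $\theta\in(0,1)$ there are $\delta,h_0>0$ such that $h\le h_0$ and $\|y_h^0-\bar y_h\|\le\delta$ imply*

$$\|y_h^k-\bar y_h\|\le\theta^k\|y_h^0-\bar y_h\|+\frac{\kappa\eta_h}{1-\theta}\quad\text{for all }k.$$

If $|\mathcal B|=0$, then $\theta_*=\eta_h=0$, and we recover the conclusion of [12].

### 3.1. Proof of Theorem 3.2

We first show that a magnified Newton step is almost a tangent step. Outside $\mathcal B$ we use the small-set argument of [12].

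**Lemma 3.3.** *Let Assumption 3.1 hold and let $R,\varepsilon>0$. For all sufficiently small $h,t>0$ and all $e\in Y_h$ with $\|e\|\le R$, the Newton step from $y_h=\bar y_h+te$ is well defined. Moreover, there are $p\in L^2(\mathcal B)$ and $e^+\in\mathcal N_p(e)$ with*

$$\Big\|p-\frac{a_h-\bar a}{t}\Big\|_{\mathcal B}\le\varepsilon,\qquad \Big\|\frac{y_h^+-\bar y_h}{t}-e^+\Big\|\le\varepsilon .$$

*Proof.* Below, $o(1)$ refers to $(h,t)\to0$ and is uniform in $e$. Let $M_h=\lambda I+D_hA_h'(y_h)$ be the Newton operator. Put

$$z=\frac{A_h(y_h)-a_h}{t},\qquad p_h=\frac{a_h-\bar a}{t}.$$

Assumption 3.1 gives $z=Ke+o(1)$ and $A_h'(y_h)e=z+o(1)$ in $L^2$. Since $G_h(\bar y_h)=0$, the Newton equation for $\tilde e=(y_h^+-\bar y_h)/t$ reads

$$M_h\tilde e=w+o(1),\qquad w:=D_hz+\frac{P(-a_h-tz)-P(-a_h)}{t}.$$

As $P$ is nondecreasing and 1-Lipschitz, $|w|\le|z|$.

Let $d(x)\in(0,\infty]$ be the distance from $-\bar a(x)$ to $\{\lambda\alpha,\lambda\beta\}\setminus\{-\bar a(x)\}$, and set

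$$E=\{|a_h-\bar a|+t|z|\ge d\}.$$

For every $\tau>0$, Chebyshev's inequality gives $|E|\le|\{d<\tau\}|+\tau^{-2}o(1)$. Hence $|E|=o(1)$, and Hölder's inequality yields

$$\|1_EK\|\le C|E|^{1/2-1/r}=o(1).\tag{3.6}$$

Outside $E\cup\mathcal B$, the numbers $-\bar a$, $-a_h$ and $-a_h-tz$ lie in one open interval on which $P$ is affine. There $D_h=1_{\mathcal I}$ and $w=0$.

On $\mathcal B$ we have $P(-\bar a-\xi)=-\bar a-m(\xi)$ for $|\xi|<d$. Thus, on $\mathcal B\setminus E$,

$$D_h(p_h+z)=m(p_h+z),\qquad w=D_hz-m(p_h+z)+m(p_h)=m(p_h)-D_hp_h .$$

Put $p=p_h+z-Ke$ on $\mathcal B$. Then $\|p-p_h\|_{\mathcal B}=o(1)$ and $p+Ke=p_h+z$. So there is a $D$, admissible for $(p,e)$, that equals $D_h$ outside $E$. Let $e^+$ solve (3.2) with this $D$.

The difference between $w$ and the right-hand side of (3.2) is at most $|z-Ke|$ outside $E$, and at most $|z|+|Ke|$ on $E$. By (3.6) it is $o(1)$ in $L^2$. Also by (3.6), $M_h=\lambda I+DK+o(1)$ as operators from $Y_h$ to $L^2$. By (3.1), $M_h$ is uniformly bounded below, and hence invertible on the finite-dimensional space $Y_h$. So $\tilde e$ is bounded and $(\lambda I+DK)(\tilde e-e^+)=o(1)$. Now (3.1) finishes the proof. □

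To prove Theorem 3.2, apply the lemma with $R=1$, $t=\|y_h-\bar y_h\|$ and tolerance $\varepsilon'=\varepsilon/(1+\kappa)$. We have $\|e^+\|\le\theta_*$ by definition, and $\|e^+\|\le\kappa(\eta_h/t+\varepsilon')$ by (3.3). This gives (3.5). For a) take $\varepsilon=\theta-\theta_*$. For b) take $\varepsilon=\theta$ and decrease $h_0$ until $\kappa\eta_h\le(1-\theta)\delta$ for $h\le h_0$. Then the $\delta$-ball is invariant, and the estimate follows by induction. □

### 3.2. Stability of tangent steps

Call $(p,e)$ *strict* if $p\in L^\infty(\mathcal B)$ and $|p+Ke|\ge c$ a.e. on $\mathcal B$ for some $c>0$. In this case $\mathcal N_p(e)$ has a single element, the *successor* of $e$.

**Lemma 3.4.** *Let (3.1) hold and $K\in\mathcal L(L^2,L^\infty)$. Let $(p,e)$ be strict with successor $e^+$. Then there are $\rho,C>0$ such that*

$$\|e'-e^+\|\le C\|p'-p\|_{\mathcal B}\quad\text{whenever }p'\in L^2(\mathcal B),\ \|\tilde e-e\|\le\rho,\ e'\in\mathcal N_{p'}(\tilde e).$$

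*Proof.* Choose $\rho$ so that $\|K(\tilde e-e)\|_{L^\infty}\le c/2$. The functions $D,D'$ of the two steps agree outside $\mathcal B$ and wherever $|p'-p|<c/2$. Hence $|D'-D|\le2|p'-p|/c$ on $\mathcal B$. Subtracting the two equations (3.2) gives

$$(\lambda I+D'K)(e'-e^+)=1_{\mathcal B}\big[m(p')-m(p)-D'(p'-p)-(D'-D)(p+Ke^+)\big].$$

Since $p+Ke^+$ is bounded, the claim follows from (3.1). □

## 4. Sufficient Conditions for Cycling

From now on $\Omega$ is bounded and convex, $n\le3$, $S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, and $K=S^2$. Then $S$ is an isomorphism from $L^2$ onto $H^2\cap H_0^1\subset C(\bar\Omega)$, and $\|\nabla^2z\|\le\|\Delta z\|$ on that space [8, Chapter 3]. If $e^+$ solves (3.2), then $z=Ke^+$ satisfies

$$\lambda\int_\Omega\Delta z\,\Delta\varphi+\int_\Omega Dz\varphi=\int_{\mathcal B}(m(p)-Dp)\varphi\qquad\forall\varphi\in H^2\cap H^1_0.\tag{4.1}$$

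This is the equation of a plate resting on springs that are switched on and off by $D$.

**Theorem 4.1.**

a) *There is a constant $C_*$, depending only on $n$, with the following property. If $\mathcal B_\alpha$ or $\mathcal B_\beta$ contains a ball of radius $C_*\lambda^{1/4}$, then there are $p$ and distinct nonzero $e^0,e^1,e^2$ such that all $(p,e^j)$ are strict and the tangent steps are $e^0\mapsto e^1\mapsto e^2\mapsto e^0$.*

b) *There is $\lambda_0(\Omega)>0$ such that, if $\mathcal B_\alpha=\Omega$ and $\lambda\le\lambda_0(\Omega)$, such a cycle exists with an additional property. For $v=-m(p)/\lambda\neq0$, the pairs $(p,3v)$ and $(p,-v)$ are strict, and $3v\mapsto-v\mapsto e^0$.*

*Proof.* The substitution $(p,e)\to(-p,-e)$ exchanges the roles of $\mathcal B_\alpha$ and $\mathcal B_\beta$, so we consider $\mathcal B_\alpha$. The change of variables $x=x_0+Rx'$ replaces $\lambda$ by $\lambda R^{-4}$ in (4.1). We may therefore assume $2U\subset\mathcal B_\alpha$, where $U$ is the open unit ball. We must then prove a) for all $\lambda$ below a threshold that depends only on $n$.

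*Step 1: A cycle with three unknowns.* Cycles of this size appear in [3, 6]. We need one with a special matrix of rank two. Put $b=(1,1,3)$, $\tau=(4,-4,1)$ and

$$Q=\big(b_ib_j(1+\tau_i\tau_j)\big)_{ij}=\begin{pmatrix}17&-15&15\\-15&17&-9\\15&-9&18\end{pmatrix},\qquad \pi=\begin{pmatrix}21\\-7\\-3\end{pmatrix}.$$

For $J\subset\{1,2,3\}$ let $\delta^J$ be the diagonal matrix with entries $\delta^J_i=1$ for $i\in J$ and $0$ otherwise. Put $\chi=\delta^{\{2,3\}}$, so that $\chi\pi=\min\{\pi,0\}$. Consider

$$(I+Q\delta^J)\xi=\pi+Q\chi\pi.\tag{4.2}$$

The matrix is invertible because $Q$ is positive semidefinite. The right-hand side is $(81,-99,6)^T$, and substitution verifies the following solutions.

| $J$ | $\xi^T$ | $J':=\{i:\xi_i<0\}$ |
|---|---|---|
| $\{1,2,3\}$ | $(609,\,21,\,-456)/47$ | $\{3\}$ |
| $\{3\}$ | $(1449,\,-1827,\,6)/19$ | $\{2\}$ |
| $\{2\}$ | $(-3,\,-11,\,-87)/2$ | $\{1,2,3\}$ |

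No entry vanishes, so the signs persist under small perturbations of $Q$ in (4.2). Below, $J$ ranges over these three sets.

*Step 2: Approximating $Q$ by a Green's matrix.* Let $X$ be the space of radial functions in $H_0^2(U)$ (even functions if $n=1$), with inner product $\langle z,\varphi\rangle=\int_U\Delta z\Delta\varphi$. Let $g_r\in X$ represent evaluation at radius $r$. Put $r_0=1/2$ and $g=g_{r_0}$, and let $g'$ represent the radial derivative at $r_0$.

The elements $g,g'$ are linearly independent. The map from $X$ to radial profiles in $H^2(1/4,3/4)$ is bounded, so

$$g_r=g+(r-r_0)g'+O(|r-r_0|^{3/2})\quad\text{in }X.$$

Let $\perp$ denote the component orthogonal to $g$. For small $\varepsilon>0$ and $i=1,2,3$ put

$$r_i=r_0+\frac{\varepsilon\tau_i}{\|(g')^\perp\|_X},\qquad \mu_0=\varepsilon^{-2},\qquad\mu_i=b_i^2\varepsilon^{-2}.$$

Let $\Gamma$ be the Gram matrix of the evaluation functionals at $r_1,r_2,r_3$ with respect to the inner product $\langle z,\varphi\rangle+\mu_0z(r_0)\varphi(r_0)$. The rank-one update formula gives

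$$\Gamma_{ij}=\langle g_{r_i},g_{r_j}\rangle-\frac{\langle g_{r_i},g\rangle\langle g_{r_j},g\rangle}{\|g\|_X^2+\varepsilon^2}
=\langle g_{r_i}^\perp,g_{r_j}^\perp\rangle+\frac{\varepsilon^2\langle g_{r_i},g\rangle\langle g_{r_j},g\rangle}{\|g\|_X^2(\|g\|_X^2+\varepsilon^2)}.$$

Thus $\varepsilon^{-2}\Gamma_{ij}\to\tau_i\tau_j+1$, and $Q^\varepsilon:=(\sqrt{\mu_i\mu_j}\,\Gamma_{ij})_{ij}\to Q$. Fix $\varepsilon$ so small that all $r_i$ lie in $(1/4,3/4)$ and that (4.2) with $Q^\varepsilon$ has the signs in the table. Put $p_i=\pi_i/\sqrt{\mu_i}$. These choices depend only on $n$.

*Step 3: Thin layers.* For $i=0,\dots,3$ let $E_i$ be the spherical shell with inner radius $r_i$ and measure $\lambda\mu_i$. For small $\lambda$ these shells are disjoint subsets of $U$. Put $Z=2U\setminus\bar U$. Let $D_J$ be the indicator function of $\mathcal I\cup Z\cup E_0\cup\bigcup_{i\in J}E_i$, and define

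$$e_J=(\lambda I+D_JK)^{-1}\sum_{i=1}^3(\chi_i-\delta_i^J)p_i1_{E_i},\qquad z_J=Ke_J.$$

As in (4.1), for all $\varphi\in H^2\cap H_0^1$,

$$\int_\Omega\Delta z_J\Delta\varphi+\frac1\lambda\int_\Omega D_Jz_J\varphi=\sum_{i=1}^3(\chi_i-\delta_i^J)\frac{p_i}\lambda\int_{E_i}\varphi.\tag{4.3}$$

Consider any sequence $\lambda\to0$, along which the convex domain $\Omega\supset2U$ and the set $\mathcal I\subset\Omega\setminus2U$ may also vary. Testing with $z_J$ gives

$$\|\nabla^2z_J\|^2+\lambda^{-1}\|z_J\|_Z^2\le C\max_{\bar U}|z_J|.$$

We have $\|z\|_{H^2(2U)}\le C(\|\nabla^2z\|_{2U}+\|z\|_Z)$, and $H^2(2U)$ embeds compactly into $C(2\bar U)$. Hence a subsequence of $z_J$ converges weakly in $H^2(2U)$ and uniformly on $2\bar U$. Its limit $z$ vanishes on $Z$, so $z\in H^2_0(U)$.

The measures $\lambda^{-1}1_{E_i}dx$ converge weakly to $\mu_i\sigma_i$, where $\sigma_i$ is the uniform probability measure on $\{|x|=r_i\}$. Testing (4.3) with $\varphi\in H_0^2(U)$ and passing to the limit, we find

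$$\int_U\Delta z\Delta\varphi+\sum_{i\in J\cup\{0\}}\mu_i\int z\varphi\,d\sigma_i=\sum_{i=1}^3\mu_i(\chi_i-\delta_i^J)p_i\int\varphi\,d\sigma_i .$$

This coercive problem is invariant under orthogonal transformations. Its solution is therefore unique and radial, and

$$z(r_i)=-\sum_{j=1}^3\Gamma_{ij}\mu_j\big[\delta_j^J(p_j+z(r_j))-\chi_jp_j\big].$$

Equivalently, $\xi_i=\sqrt{\mu_i}\,(p_i+z(r_i))$ solves (4.2) with $Q^\varepsilon$.

The sequence was arbitrary. So for all $\lambda$ below a threshold depending only on $n$, the function $p_i+z_J$ is bounded away from zero on $E_i$, $i=1,2,3$, and has the sign given in the table.

*Step 4: The datum.* Fix such a $\lambda$ and numbers $L,L'>\max_J\|z_J\|_{L^\infty(\Omega)}$. Set $p=p_i$ on $E_i$ for $i=1,2,3$, and $p=-L$ on $Z\cup E_0$. Set $p=L'$ on the rest of $\mathcal B_\alpha$ and $p=-L'$ on $\mathcal B_\beta$.

Then $(p,e_J)$ is strict, its admissible function is $D_{J'}$, and

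$$1_{\mathcal B}(m(p)-D_{J'}p)=\sum_{i=1}^3(\chi_i-\delta_i^{J'})p_i1_{E_i}.$$

Hence the successor of $e_J$ is $e_{J'}$. The three sign patterns $J'$ differ from each other and from the pattern $\{2,3\}$ of $p$. So the $e_J$ are distinct and nonzero. This proves a), with $e^0=e_{\{1,2,3\}}$.

*Step 5: Entering the cycle.* For b), fix a ball with closure in $\Omega$ and rescale it to $2U$. By the maximum principle, $K$ preserves nonnegativity and $K1_Z\ge c_0>0$ on $2\bar U$. Require in addition that $\lambda\le c_0$ and $L>\max_i|p_i|$.

Since $v\ge L\lambda^{-1}1_Z$, we have $Kv\ge0$ on $\Omega$ and $Kv\ge L$ on $2U$. The function $v$ does not depend on $L'$, so we may take $L'>\|Kv\|_{L^\infty}$.

Now $p+3Kv\ge\min\{2L,L'\}$. Thus $(p,3v)$ is strict with $D=0$, and the successor is $m(p)/\lambda=-v$. Further, $p-Kv$ is uniformly negative on $Z\cup E_0\cup\dots\cup E_3$ and uniformly positive elsewhere. Thus $(p,-v)$ is strict with $D=D_{\{1,2,3\}}$, and the successor is $e^0$. □

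There are no cycles if the whole active set is small on the scale $\lambda^{1/4}$.

**Proposition 4.2.** *There is $c_*>0$, depending only on $n$, such that $|\Omega\setminus\mathcal I|\le c_*\lambda^{n/4}$ implies $\|Ke^+\|_{\mathcal B}\le\frac14\|Ke\|_{\mathcal B}$ for every tangent step.*

*Proof.* Put $z=Ke^+$ and $\nu=\lambda^{-1/2}$. By the maximum principle, the Dirichlet Green's function of $\nu-\Delta$ is dominated by the whole-space kernel, whose squared $L^2$ norm is $C\nu^{n/2-2}$. Therefore

$$\|z\|_{L^\infty}^2\le C\nu^{n/2-2}\|\nu z-\Delta z\|^2\le C_1\lambda^{-n/4}(\lambda\|\Delta z\|^2+\|z\|^2).$$

Take $c_*=1/(5C_1)$ and integrate over $\Omega\setminus\mathcal I$. After absorbing $\|z\|^2_{\Omega\setminus\mathcal I}$ we obtain

$$\|z\|_{\mathcal B}^2\le\|z\|^2_{\Omega\setminus\mathcal I}\le\tfrac14\big(\lambda\|\Delta z\|^2+\|z\|_{\mathcal I}^2\big).$$

By (4.1) with $\varphi=z$ and by (3.3), the last bracket is at most $\|Ke\|_{\mathcal B}\|z\|_{\mathcal B}$. □

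## 5. Application to constrained optimal control problems

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded convex polyhedron. For $u_d,f\in L^2(\Omega)$ consider

$$\begin{aligned}&\text{minimize}&&\tfrac12\|u-(u_d+Sf)\|^2+\tfrac\lambda2\|y\|^2\\ &\text{subject to}&&-\Delta u=y+f,\quad u\in H_0^1(\Omega),\quad\alpha\le y\le\beta.\end{aligned}\tag{5.1}$$

Every pair of source and target can be written in this form. The optimality condition is (1.1) with $A(y)=S(Sy-u_d)$. Thus $\bar y$, $\mathcal B$, $\theta_*$ and the iterates of Algorithm 1.1 do not depend on $f$.

As in [12], we use piecewise constant controls and continuous piecewise linear states. The meshes are conforming, simplicial and quasi-uniform, so each cell contains a ball of radius $ch$. With the Galerkin solution operator $S_h$,

$$A_h(y_h)=\Pi_hS_h\big(S_h(y_h+f)-u_d-Sf\big),\qquad A_h'=K_h:=\Pi_hS_h^2\Pi_h .$$

We use the standard estimates [5]

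$$\|S-S_h\|\le Ch^2,\qquad\|w-\Pi_hw\|\le Ch\|\nabla w\|.\tag{5.2}$$

They imply $\|K_h-K\|\to0$. For $y_h\in Y_h$ we have $G_h(y_h)=(\lambda I+DK_h)(y_h-\bar y_h)$, where $0\le D\le1$ is a difference quotient of $P$. So (3.1) gives, for small $h$,

$$\|y_h-\bar y_h\|\le2\kappa\|G_h(y_h)\|.\tag{5.3}$$

The first result contains a superconvergence estimate of the kind proved by Meyer and Rösch [16] under a condition on the boundary of the active set. We need it without such a condition.

**Theorem 5.1.** *For all data of (5.1), Assumption 3.1 holds and $\eta_h=O(h^2)$. Hence, for every $\theta\in(0,1)$, there are $\delta,h_0,C>0$ such that $h\le h_0$ and $\|y_h^0-\bar y_h\|\le\delta$ imply*

$$\|y_h^k-\bar y_h\|\le\theta^k\|y_h^0-\bar y_h\|+Ch^2\quad\text{for all }k.\tag{5.4}$$

*Proof.* We have $\bar a\in H^2$ and $\bar y=P(-\bar a)/\lambda\in H^1$. Put $\hat y=P(-\Pi_h\bar a)/\lambda\in Y_h$. The function $P$ is a linear combination of an affine function and at most two translates of $|\cdot|$. So Lemma A.1 gives $\|\hat y-\Pi_h\bar y\|_{L^1}=O(h^2)$.

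By duality, $K$ is bounded from $L^1$ to $L^2$. Moreover,

$$(K(I-\Pi_h)\bar y,\varphi)=((I-\Pi_h)\bar y,(I-\Pi_h)K\varphi)\le Ch^2\|\varphi\|.$$

Thus $\|K(\hat y-\bar y)\|=O(h^2)$. With (5.2) this yields $\|A_h(\hat y)-\Pi_h\bar a\|=O(h^2)$, and hence $\|G_h(\hat y)\|=O(h^2)$. By (5.3), $\|\hat y-\bar y_h\|=O(h^2)$, so

$$\|a_h-\Pi_h\bar a\|=O(h^2).$$

This proves Assumption 3.1.2. The other two parts follow from $K\ge0$ and $\|K_h-K\|\to0$.

It remains to estimate $\bar a-\Pi_h\bar a$ on $\mathcal B$. On a cell $T$, let $\ell$ be the affine function with the same mean and mean gradient as $\bar a$. Since $\nabla\bar a=0$ a.e. on $\mathcal B$,

$$|\bar a-\Pi_h\bar a|\le|\bar a-\ell|+h|\nabla\ell|=|\bar a-\ell|+h|\nabla(\bar a-\ell)|\quad\text{a.e. on }T\cap\mathcal B.$$

By Poincaré's inequality the last expression has $L^2(T)$ norm at most $Ch^2\|\nabla^2\bar a\|_T$. Summation gives $\eta_h=O(h^2)$, and (5.4) follows from Theorem 3.2 b). □

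We next show that, on the scale $h^2$, the discretization error can have almost any shape. Put $W_h=h^{-2}(S-S_h)$.

**Lemma 5.2.** *There is a subsequence $\mathcal H$ of the mesh sizes along which $W_h$ converges in the weak operator topology to an isomorphism $W$ of $L^2(\Omega)$. If $n\le2$ and the meshes arise by uniform refinement, that is, by halving all intervals or dividing all triangles into four congruent ones through the edge midpoints, then $\mathcal H$ can be taken to be the whole sequence.*

*Proof.* The $W_h$ are symmetric and, by (5.2), uniformly bounded. So a subsequence has a weak limit $W$. Let $u=Sf$. Galerkin orthogonality and the fact that $\nabla S_hf$ is cellwise constant give

$$(W_hf,f)=h^{-2}\|\nabla(u-S_hf)\|^2\ge h^{-2}\|(I-\Pi_h)\nabla u\|^2 .$$

For $w\in H^1$ we have the saturation estimate $\liminf h^{-1}\|w-\Pi_hw\|\ge c\|\nabla w\|$; cf. [15]. For smooth $w$ it follows from Taylor's formula, because each cell contains a ball of radius comparable to $h$. It extends to $H^1$ by density and (5.2).

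Applying it to the components of $\nabla u$, we get $(Wf,f)\ge c^2\|\nabla^2u\|^2\ge c^2\|f\|^2/n$. Hence $W$ is invertible. The last assertion follows from Lemma A.2 by polarization. □

We fix such an $\mathcal H$. It does not depend on $\lambda$ or on the data. Below, the meaning of "small $h$" may depend on $f$.

**Lemma 5.3.** *Fix $\lambda,\alpha,\beta,u_d$. Let finitely many strict pairs $(p,e)$ with a common $p$ be given, and let $\rho>0$ be sufficiently small. Then there are $M>0$ and a nonempty open set $\mathcal F\subset L^2(\Omega)$ with the following property. For $f\in\mathcal F$, small $h\in\mathcal H$ and $t=Mh^2$,*

$$\|(a_h-\bar a)/t-p\|_{\mathcal B}\le\lambda\rho/5.\tag{5.5}$$

*Moreover, for each given pair with successor $e^+$, the Newton step maps the nonempty set*

$$V_h(e)=\{y_h\in Y_h:\|y_h-\bar y_h-te\|\le\rho t\}$$

*into $V_h(e^+)$.*

*Proof.* Let $\varepsilon>0$. In this proof $O(\varepsilon)$ denotes a bound in $L^2$, valid for small $h\in\mathcal H$, whose constant depends only on $\kappa$ and $\|K\|$. A circle marks the discrete quantities for $f=0$. By Theorem 5.1 we can choose $M$ so large that

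$$\|a_h^\circ-\bar a\|_{\mathcal B}\le\varepsilon t.\tag{5.6}$$

Extend $p$ and $v=-m(p)/\lambda$ by zero to $\Omega$, and put $q=p-Kv$. Since $SW$ has dense range, the open set

$$\mathcal F=\{Mg:\ \|SWg+q\|<\varepsilon\}$$

is nonempty. For $f=Mg\in\mathcal F$ we have

$$A_h=A_h^\circ+tq_h,\qquad q_h=-\Pi_hS_hW_hg.$$

As $S$ is compact, $q_h\to-SWg$ strongly along $\mathcal H$. Thus $q_h=q+O(\varepsilon)$.

Consider $y_h=\bar y_h^\circ+t\Pi_hv$. Then $A_h(y_h)=a_h^\circ+t(p+O(\varepsilon))$, and so

$$\frac{G_h(y_h)}t=\lambda v-\frac{P(-a_h^\circ-tp)-P(-a_h^\circ)}t+O(\varepsilon).$$

The first two terms on the right vanish outside $\mathcal B$. On $\mathcal B$, (5.6) allows us to replace $a_h^\circ$ by $\bar a$ at the cost $O(\varepsilon)$. Since $p$ is bounded, the quotient then equals $-m(p)=\lambda v$ for small $t$.

Thus $G_h(y_h)=t\,O(\varepsilon)$. By (5.3), $\bar y_h=y_h+t\,O(\varepsilon)$, and hence $a_h=a_h^\circ+t(p+O(\varepsilon))$. Using (5.6) again, we obtain

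$$\|(a_h-\bar a)/t-p\|_{\mathcal B}=O(\varepsilon).$$

Let $\rho$ be smaller than the radii that Lemma 3.4 provides for the given pairs. By Lemmas 3.3 and 3.4, every step from $V_h(e)$ satisfies $\|(y_h^+-\bar y_h)/t-e^+\|\le C\varepsilon$ for small $h\in\mathcal H$, with $C$ independent of $\varepsilon$. It remains to choose $\varepsilon$ small in relation to $\rho$, and to note that $\bar y_h+t\Pi_he\in V_h(e)$ for small $h$. □

Being open, the sets $\mathcal F$ contain polynomials as well as functions in $C_c^\infty(\Omega)$. The failures below are therefore not caused by rough sources.

**Theorem 5.4.** *Fix arbitrary $\lambda,\alpha,\beta,u_d$, and let $0<\theta<\theta_*$. For all $f$ in a nonempty open subset of $L^2(\Omega)$ and all small $h\in\mathcal H$, there is $y_h\in Y_h$ with*

$$\|y_h-\bar y_h\|\le Ch^2,\qquad\|y_h^+-\bar y_h\|>\theta\|y_h-\bar y_h\|.$$

*Consequently, the following are equivalent:*

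(i) *Strict complementarity holds.*

(ii) *For every $f\in L^2(\Omega)$, every $\theta\in(0,1)$ is mesh independent.*

*Proof.* Choose a tangent step with $\|e\|=1$ and $\|e^+\|>\theta$. Let $p$ be its datum and $D$ its admissible function. Truncating $p$ at a level above $\|Ke\|_{L^\infty}$ changes neither the admissibility of $D$ nor equation (3.2). So we may assume that $p$ is bounded.

Add $\varepsilon(1-2D)$ to $p$ on $\mathcal B_\alpha$ and subtract it on $\mathcal B_\beta$. The new pair is strict with the same $D$, and $e^+$ changes by $O(\varepsilon)$. So we may assume that $(p,e)$ is strict. Now apply Lemma 5.3 with $\rho<\|e^+\|-\theta$, and take $y_h=\bar y_h+Mh^2\Pi_he$.

Since $K$ has dense range, (3.4) shows that $\theta_*=0$ if and only if $|\mathcal B|=0$. Together with Theorem 3.2 a), this proves the equivalence. □

For a large biactive set, convergence itself is lost.

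**Theorem 5.5.** *Fix $\lambda,\alpha,\beta,u_d$.*

a) *Suppose that $\mathcal B$ contains a ball of radius $C_*\lambda^{1/4}$. Then there are $c,C>0$ and a nonempty open set $\mathcal F\subset L^2(\Omega)$ with the following property. For $f\in\mathcal F$ and small $h\in\mathcal H$, the Newton step maps three disjoint balls in $Y_h$ cyclically into one another, and every run started in one of them satisfies*

$$ch^2\le\|y_h^k-\bar y_h\|\le Ch^2\quad\text{for all }k\ge0.\tag{5.7}$$

b) *Suppose that $|\Omega\setminus\mathcal I|\le c_*\lambda^{n/4}$. Then for every $f$ there are $\delta,h_0,C>0$ such that $h\le h_0$ and $\|y_h^0-\bar y_h\|\le\delta$ imply $\|y_h^k-\bar y_h\|\le C(3/4)^k\|y_h^0-\bar y_h\|$.*

*Proof.* a) Since $\bar a$ is continuous, the ball lies in $\mathcal B_\alpha$ or in $\mathcal B_\beta$. Apply Lemma 5.3 to the cycle of Theorem 4.1 a). Take $\rho$ so small that the closed $\rho$-balls about $0,e^0,e^1,e^2$ are disjoint. The sets $V_h(e^j)$ then have the stated properties.

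b) Use the equivalent norm $\|e\|_\sharp=\|Ke\|_{\mathcal B}+\|e\|/(4\kappa)$. By (3.3), $\|e^+\|\le\kappa\|Ke\|_{\mathcal B}$. With Proposition 4.2 this gives $\|e^+\|_\sharp\le\frac12\|e\|_\sharp$ for every tangent step. By Lemma 3.3, for small $h$ the Newton step contracts this norm of the error by the factor $3/4$ on a ball of fixed radius. □

To see that the exponent $1/4$ in a) is optimal, let $\alpha<0<\beta$ and take any closed ball in $\Omega$. Choose $\bar y\in C_c^\infty(\Omega)$ with $\alpha\le\bar y\le0$ and with $\bar y=\alpha$ exactly on that ball. For $u_d=S\bar y-\lambda\Delta\bar y$ we get $\bar a=-\lambda\bar y$. So $\bar y$ is optimal, and the ball equals $\mathcal B=\Omega\setminus\mathcal I$. Part a) applies if its radius is a large multiple of $\lambda^{1/4}$, and part b) applies if it is a small multiple.

The cycles can be reached from the most natural starting points. In the next theorem the target $Sf$ is attained exactly by the control $y=0$.

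**Theorem 5.6.** *Let $\alpha=0$, $u_d=0$ and $\lambda\le\lambda_0(\Omega)$, so that $\bar y=0$.*

a) *Algorithm 1.1 finds $\bar y$ in at most one step from every $y^0$ in a neighborhood of $\bar y$, and from every $y^0\in L^2(\Omega)$ if $\beta=\infty$.*

b) *For all $f$ in a nonempty open subset of $L^2(\Omega)$ and all small $h\in\mathcal H$, Algorithm 2.1 with $y_h^0=\bar y$ satisfies (5.7), and hence never terminates.*

c) *If $n\le2$ and the meshes are uniformly refined, then b) holds for all small $h$. It also holds for the nested start $y_h^0=\bar y_{2h}$.*

*Proof.* Here $A=K$, $\bar a=0$ and $\mathcal B_\alpha=\Omega$. If $\|Ky^0\|_{L^\infty}<\lambda\beta$, then $G(y^0)=(\lambda I+D_0K)y^0$. This proves a).

Apply Lemma 5.3 to the five pairs of Theorem 4.1 b), with $\rho$ smaller than the norms of $v,e^0,e^1,e^2$. We have $\lambda\bar y_h=P(-a_h)$, and $\lambda tv=P(-tp)$ for small $t$. So (5.5) gives

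$$\|\bar y_h-tv\|\le\rho t/5 .$$

Hence $0\in V_h(-v)$, and b) follows. In case c) the same estimate on the previous mesh reads $\|\bar y_{2h}-4tv\|\le4\rho t/5$. Since $Y_{2h}\subset Y_h$, we get $\bar y_{2h}\in V_h(3v)$. □

Finally, the cycle also occurs without magnification.

**Corollary 5.7.** *Let $\alpha=0$, $\beta=\infty$, $f=0$ and $\lambda\le\lambda_0(\Omega)$. There are $c>0$ and a nonempty open set of targets $u_d\in L^2(\Omega)$ for which Algorithm 1.1 with $y^0=0$ satisfies $\|y^k-\bar y\|\ge c$ for all $k$. For these targets, Algorithm 2.1 with $y_h^0=0$ satisfies $\|y_h^k-\bar y_h\|\ge c$ for all $k$ on all sufficiently fine meshes.*

*Proof.* Let $m$ and $\mathcal N$ refer to the case $\mathcal B_\alpha=\Omega$, and take $p,v$ from Theorem 4.1 b). The targets with $\|Su_d+p-Kv\|<\varepsilon$ form a nonempty open set. For them $A(v)=p+O(\varepsilon)$, and so $G(v)=\lambda v+m(A(v))=O(\varepsilon)$. The continuous analogue of (5.3) gives $\bar y=v+O(\varepsilon)$ and $p':=A(\bar y)=p+O(\varepsilon)$.

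The Newton equation reads $\lambda y^{k+1}+D_kA(y^{k+1})=0$. Subtracting $\lambda\bar y+m(p')=0$ shows that

$$y^{k+1}-\bar y\in\mathcal N_{p'}(y^k-\bar y).$$

The initial error is $-v+O(\varepsilon)$. For small $\varepsilon$, Lemma 3.4 keeps all later errors within $O(\varepsilon)$ of $e^0,e^1,e^2$, in cyclic order.

For the discrete method, Theorem 5.1 gives $a_h\to p'$, and hence $\bar y_h\to\bar y$. On the mesh of size $h$, replace $u_d$ by $hu_d$. This multiplies $a_h$, $\bar y_h$ and all iterates by $h$. The resulting family satisfies Assumption 3.1 for the limit problem with target zero, whose biactive set is $\Omega$. Lemma 3.3 with $t=h$ and Lemma 3.4 now give the same conclusion. □

These results bear on the choice of stopping rule. By (5.4), the local iteration on fine meshes reaches any fixed residual tolerance in a bounded number of steps, and a tolerance $Ch^2$ with $C$ large in $O(|\log h|)$ steps. By (5.3) and (5.7), it may never reach a tolerance $o(h^2)$, and it may never produce the same active sets twice in a row.

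## Appendix A

The domain and meshes are those of section 5.

**Lemma A.1.** *For $w\in H^2(\Omega)$ we have $\big\|\Pi_h|w|-|\Pi_hw|\big\|_{L^1}\le Ch^2\|w\|_{H^2}$.*

*Proof.* Extend $w$ boundedly to $H^2(\mathbb R^n)$, with support in a fixed ball. Kato's inequality [14] states that $\Delta|w|\ge\operatorname{sign}(w)\Delta w$ in the sense of distributions. Hence $\mu=\Delta|w|+|\Delta w|$ is a nonnegative measure. Testing with a function that equals $1$ near the support of $w$ gives $\mu(\mathbb R^n)=\|\Delta w\|_{L^1}$.

The quantity to be estimated is $\sum_T\omega_T(w)$, where $\omega_T(w)=\int_T|w|-|\int_Tw|$. Fix $x_T\in T$ and let $U_T$ be the ball of radius $3h$ about $x_T$. Choose $\varphi_T\in C_c^\infty(U_T)$ with $0\le\varphi_T\le1$ and $|\Delta\varphi_T|\le Ch^{-2}$, equal to $1$ within distance $2h$ of $x_T$. Choose an affine $\ell$ with

$$\|w-\ell\|_{L^1(U_T)}\le Ch^2\|\nabla^2w\|_{L^1(U_T)}.$$

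If $\ell$ does not change sign in $T$, then $\omega_T(\ell)=0\le\int|\ell|\Delta\varphi_T$. Otherwise

$$\omega_T(\ell)\le Ch^{n+1}|\nabla\ell|,\qquad\int|\ell|\Delta\varphi_T=2|\nabla\ell|\int_{\{\ell=0\}}\varphi_T\ge ch^{n-1}|\nabla\ell|.$$

In both cases $\omega_T(\ell)\le Ch^2\int|\ell|\Delta\varphi_T$. Replacing $\ell$ by $w$ on both sides yields

$$\omega_T(w)\le Ch^2\big(\mu(U_T)+\|\nabla^2w\|_{L^1(U_T)}\big).$$

The balls $U_T$ have bounded overlap, so summation proves the claim. □

**Lemma A.2.** *If $n\le2$ and the meshes are uniformly refined, then $(W_hf,f)$ converges for every $f\in L^2(\Omega)$.*

*Proof.* Let $I_h$ be nodal interpolation. We claim that for every $u\in H^2(\Omega)$,

$$h^{-1}\|\nabla(u-I_hu)\|\ \text{ converges},\qquad \sup_{\varphi_h\ne0}\frac{(\nabla(u-I_hu),\nabla\varphi_h)}{h\,\|\nabla\varphi_h\|}\to0,$$

where $\varphi_h$ ranges over the discrete state space. For $u=Sf$ the supremum equals $h^{-1}\|\nabla(S_hf-I_hu)\|$. So the claim implies that $(W_hf,f)=h^{-2}\|\nabla(u-S_hf)\|^2$ converges.

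Both expressions are seminorms on $H^2(\Omega)$, bounded uniformly in $h$. We may therefore assume $u\in C^\infty(\bar\Omega)$. Inside a cell of the initial mesh, all cells are translates or point reflections of one scaled cell. By Taylor's formula, $h^{-2}\|\nabla(u-I_hu)\|^2$ equals, up to $O(h)$, a Riemann sum of a quadratic form in $\nabla^2u$ that is fixed on each initial cell. Hence it converges.

The supremum vanishes if $n=1$. For $n=2$ we use the classical parallelogram argument; cf. [2]. The numerator is $\sum_Tc_T\cdot\nabla\varphi_h|_T$, where $c_T=\int_T\nabla(u-I_hu)=O(h^3)$. Two neighbors $T,T'$ in one initial cell are point reflections of each other. So $c_T+c_{T'}$ vanishes for quadratic $u$ and is $O(h^4)$ in general.

Decompose $c_T$ along the three edge directions by a linear rule that is fixed on each initial cell, and regroup the sum by edges. The tangential derivative of $\varphi_h$ is continuous across each edge. Its coefficient is $O(h^4)$ on edges interior to an initial cell, and $O(h^3)$ on the remaining $O(h^{-1})$ edges. By the Cauchy–Schwarz inequality, the numerator is $O(h^{3/2})\|\nabla\varphi_h\|$. □
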